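# The Limits of First-Order PAC-Bayesian Meta-Learning: PACMAML Can Diverge Beyond Inverse Temperature $4m^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

PACMAML learns a prior for $m$-shot tasks from observed tasks with $\tilde m>m$ examples. It follows a first-order approximation to the gradient of a PAC-Bayesian bound, and it was proposed without a convergence guarantee. We determine how far such a guarantee can go. On linear regression with bounded inputs, the algorithm has a sharp stability threshold at inverse temperature
$$\alpha\sim4(1-r+r^2)^{1/3}\,(1/m-1/\tilde m)^{-2/3},$$
where $r$ is the weight of its correction term. Below the threshold, it is stable in every task environment. Above it, the transfer error can grow without bound, even with unlimited data from two noiseless tasks that have the same solution. We determine the dependence on the dimension and extend the exponent $2/3$ to smooth convex losses with a common minimizer. We also show that any reweighting of the estimator either can diverge or reduces to pretraining and PACOH gradients. Finally, we prove that first-order MAML has a much lower threshold, of order $\log m$.

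## 1 Introduction

In few-shot meta-learning, the observed tasks usually have many more examples than the target task. Ding et al. [1] proved two PAC-Bayesian bounds for this setting. The first trains each base-learner on all $\tilde m$ examples of an observed task. It leads to Reptile [2] and PACOH [3], and it carries a penalty for the mismatch in sample size. The second removes the penalty by training on a subsample of size $m$, as MAML [4] does.

To minimize the second bound without second derivatives, Ding et al. introduced PACMAML. Its update adds a correction term to a Gibbs version of first-order MAML (FOMAML). The bound holds for every prior, but its practical value depends on whether this approximate update finds a good one.

Existing theory describes the error of first-order updates mainly as a bias. Fallah et al. [5] show that FOMAML reaches a neighborhood of stationarity whose size scales with task heterogeneity, and related guarantees appear in [6, 7]. Likhosherstov et al. [8] show that the residual gradient can be arbitrarily large for general losses. Charles and Rush [9] find cycles for federated averaging with nonconvex losses. For quadratic losses, Charles and Konečný [10] prove that FOMAML descends a strongly convex surrogate, for any number of inner steps and with or without a proximal term. Their inner loop, however, draws fresh examples at every step. A few-shot base-learner must reuse the same $m$ examples.

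In this paper we show that this reuse can turn the common solution of all tasks into a repelling point, and we find when it does. The mechanism resembles Baird's counterexample for temporal-difference learning [11]: the mean update is linear, but its matrix is not symmetric. Here the asymmetry comes from the inversion bias of the sample covariance (see, e.g., [12]). We know of no earlier stability threshold in terms of the number of shots for these updates.

In Section 3 we give the threshold for PACMAML with its leading constant (Theorem 1), its order in every dimension (Theorem 2), and a guarantee of the same order for convex losses (Theorem 3). In Section 4 we turn to other first-order rules (Theorems 4 and 5). Section 5 gives a one-shot example that can be checked by hand. All proofs are in Appendix A.

## 2 Preliminaries

Our notation follows [1]. We write $|\cdot|$ for the Euclidean norm.

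**PACMAML.** A task is a distribution $D$ drawn from an environment. The meta-learner sees $S\sim D^{\tilde m}$ and takes a subsample $S'\subset S$ of size $m$. A hypothesis $v\in\mathbb R^d$ has expected loss $L(v,D)$, and empirical loss $\hat L(v,U)$ on a sample $U$. The prior is $P=\mathcal N(p,\sigma^2I)$, and the Gibbs posterior is
$$Q^\gamma(U)(v)=P(v)e^{-\gamma\hat L(v,U)}/Z_\gamma(U,P).$$
The transfer error is $\mathbb E\,L(Q^\alpha(S'),D)$. The PACMAML objective for one task is
$$W_2=\hat L(Q^\alpha(S'),S)+\tfrac1\beta D_{KL}(Q^\alpha(S')\|P).$$
Eq. (14) of [1] approximates its gradient in $p$ by
$$\hat g=\mathbb E_{Q^\alpha(S')}\nabla\hat L(v,S)+r\left(\mathbb E_{Q^\beta(S)}-\mathbb E_{Q^\alpha(S')}\right)\nabla\hat L(v,S'),\qquad r=\frac\alpha\beta.\tag{1}$$
Let $g(p)$ be the mean of $\hat g$ over tasks and samples, and put $q=m/\tilde m$. The classification experiments of [1] use $r=q$. We allow any $r\in[0,1]$, where $r=0$ means that the correction is dropped.

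**Linear Regression Tasks.** Except in Theorem 3, the loss is $l(v,(x,y))=\frac12(\langle v,x\rangle-y)^2$ with $|x|\le1$. Then $W_2$ is a convex quadratic in $p$, so exact gradient descent minimizes it.

The gradient of the loss is affine. Hence $g$ is the same whether we use exact posteriors, posterior samples or posterior modes. It depends on $\sigma$ only through $\alpha\sigma^2$ and $\beta\sigma^2$, so we set $\sigma=1$ unless stated otherwise.

Let $\Sigma$, $A$ and $B$ be the averages of $xx^\top$ over $D$, $S'$ and $S$, and let $G=(I+\alpha A)^{-1}$. The mean of $Q^\alpha(S')$ is $Gp$ plus a term free of $p$. The examples in $S\setminus S'$ are independent of $A$, and $\mathbb E[A\mid B]=B$. Therefore $g$ is affine with Jacobian $J=\mathbb E_DJ_D$, where
$$J_D=(1-q)\,\Sigma\,\mathbb E[G]+(q-r)\,\mathbb E[AG]+r\,\mathbb E[B(I+\beta B)^{-1}].\tag{2}$$

**Stability and Divergence.** We call an update *stable* if $u^\top J_Du>0$ for every task $D$ and every $u$ with $\Sigma u\ne0$. (If $\Sigma u=0$, then $J_Du=0$.) In that case $J+J^\top\succ0$ in every environment with $\mathbb E_D\Sigma\succ0$. The iteration $p\leftarrow p-\rho g(p)$ then converges geometrically for small $\rho$.

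We call an update *divergent* if $u^\top J_Du<0$ for some $D$ and $u$. The following lemma justifies the name. It also applies to the updates of Section 4.

**Lemma 1.** *Suppose an update is divergent. Then there is an environment of two equally likely tasks, both labeled without noise by the same vector $v^*$, with the following property. Run $p_{i+1}=p_i-\rho_i\hat g$ on fresh data, with any deterministic steps $\rho_i\ge0$ such that $\sum_i\rho_i=\infty$. For every $p_0$ outside one hyperplane, $|\mathbb Ep_i|$ and the expected transfer error tend to infinity.*

In this environment $J$ has a negative eigenvalue. A large fixed set of $n$ observed tasks inherits the instability with high probability, because its Jacobian converges to $J$. The hyper-prior of [1] does not prevent this, since its weight vanishes as $n\to\infty$.

## 3 The Gap between the PACMAML Objective & Its Update

### 3.1 Sharp Thresholds for Few-Shot Regression

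If $\tilde m=m$, the matrix (2) is symmetric and positive semidefinite at every temperature. Additional examples introduce the product $\Sigma\,\mathbb E[G]$, whose factors need not commute. Our main result says when this matters.

**Theorem 1.** *There are universal constants $C,\theta_0$ such that the following holds. Let $r\in[0,1]$, suppose that $\theta:=\sqrt m\,(1-m/\tilde m)\ge\theta_0$, and put*
$$\alpha_c=4\,(1-r+r^2)^{1/3}\left(\frac1m-\frac1{\tilde m}\right)^{-2/3}.$$

*(i) If $\alpha\le(1-C\theta^{-1/3})\,\alpha_c$, then PACMAML is stable in every dimension.*

*(ii) If $\alpha\ge(1+C\theta^{-1/3})\,\alpha_c$, then PACMAML is divergent in some dimension.*

For $\tilde m\gg m\gg1$ and $r=q$, the threshold is $(4+o(1))m^{2/3}$.

The intuition for the exponent is as follows. Along a direction of large input variance, adaptation removes most of the error, so the update has strength only about $1/\alpha$. Along a direction of very small variance $\lambda$, it has strength $\lambda$. A finite support set couples these directions with strength up to about $\alpha\sqrt\lambda/m$. The coupling wins when $\alpha^2\lambda/m^2$ exceeds a constant times $\lambda/\alpha$.

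Theorem 1 has three consequences for the method of [1].

- Since $\frac34\le1-r+r^2\le1$, the correction term can only lower $\alpha_c$.
- At fixed $r$, larger observed tasks also lower $\alpha_c$.
- The coefficient $1/\beta=O(1/\tilde m)$ in the bound of [1] comes from choosing $\beta\propto\tilde m$. With $r=q$ this gives $\alpha\propto m$, which exceeds the threshold for large $m$ and $\tilde m\ge2m$. Under this coupling, a stable update requires $1/\beta=\Omega(m^{1/3}/\tilde m)$.

The task that attains the constant 4 is high-dimensional. The next result covers every dimension and every number of shots.

**Theorem 2.** *There is a universal constant $C$ such that the following holds for all $d\ge2$, $m\ge1$, $\tilde m\ge2m$ and $r\in[0,1]$. Put $\alpha_d=\max\{m^{2/3},\,m/\sqrt d\}$. In dimension $d$, PACMAML is stable if $\alpha\le\alpha_d/13$ and divergent if $\alpha\ge C\alpha_d$.*

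An analysis with centered Gaussian inputs cannot see this effect. Their sign symmetry makes $\mathbb E[G]$ commute with $\Sigma$. Since $\mathbb E[G]\succeq(I+\alpha\Sigma)^{-1}$, it follows that $\Sigma\,\mathbb E[G]\succeq\mathbb E[AG]$. Then (2) is positive semidefinite for all $\alpha$.

### 3.2 Justifying PACMAML for Smooth Convex Losses

The one-particle version of PACMAML in [1] approximates each posterior by its mode. For this version, the exponent $2/3$ does not depend on the loss being quadratic.

**Theorem 3.** *Suppose every $l(\cdot,z)$ is convex, has a 1-Lipschitz gradient, and is minimized at the same point $v^*$. Replace both posteriors in (1) by their modes, and let $r=q<1$. Let $\mathcal E(p)=\mathbb E[L(v,D)-L(v^*,D)]$, where $v$ is the mode of $Q^\alpha(S')$. If $\alpha\le m^{2/3}/8$, then*
$$\langle p-v^*,g(p)\rangle\ge\tfrac{1-q}2\,\mathcal E(p)\qquad\text{for all }p.$$
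*Consequently the flow $\dot p=-g(p)$ satisfies $\int_0^\infty\mathcal E(p_t)\,dt\le|p_0-v^*|^2/(1-q)$.*

The environments of Lemma 1 satisfy these assumptions. By Theorem 2, the range of $\alpha$ is therefore optimal up to a constant factor when $\tilde m\ge2m$.

## 4 Other First-Order Algorithms in the Few-Shot Setting

We now ask whether a better estimator of the same kind avoids divergence.

**Reweighting the Estimator.** Call
$$\hat g=\sum_kc_k\,\mathbb E_{v\sim Q^{\gamma_k}(U_k)}\nabla\hat L(v,V_k)\tag{3}$$
a *posterior-gradient rule*. The sum is finite, the numbers $c_k\in\mathbb R$ and $\gamma_k\ge0$ are fixed, and $U_k,V_k$ are nonempty subsamples of $S$ at fixed positions. This family contains multi-task pretraining, PACOH and PACMAML, with any number of further corrections of the same form.

**Theorem 4.** *Every posterior-gradient rule satisfies at least one of the following.*

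*(a) In every environment, its mean is the gradient of a fixed linear combination of the pretraining loss $\mathbb E\,L(P,D)$ and the PACOH objectives $\mathbb E[-\gamma_k^{-1}\log Z_{\gamma_k}(U_k,P)]$ with $\gamma_k>0$.*

*(b) It is divergent in dimension 2 for all sufficiently large prior variances $\sigma^2$.*

Thus a rule in this family that is stable for every prior variance must be built from objectives of the kind that [1] derives from its first bound.

Such a rule can still use held-out examples. Take the difference between the means of $Q^\alpha(S')$ and $Q^\beta(S)$, which is the chaser–leader difference of BMAML [13] used directly as an update. Its Jacobian is $\mathbb E(I+\alpha A)^{-1}-\mathbb E(I+\beta B)^{-1}$. This is positive semidefinite for $\beta\ge\alpha$, by operator convexity of the inverse. The rule never diverges, but it minimizes an objective other than $W_2$.

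**Finitely Many Inner Steps.** One could instead replace the Gibbs posterior by $K$ gradient steps of size $\eta$ on $S'$. With an independent query set this is FOMAML, and
$$J_D=\Sigma\,\mathbb E(I-\eta A)^K.$$
The product $\eta K$ plays the role of $\alpha$, but its threshold is exponentially smaller.

**Theorem 5.** *Let $\eta\le1/2$. FOMAML is stable in every dimension if $\eta K\le0.4\log m$. For all sufficiently large $m$, it is divergent in dimension 3 if $\eta K\ge23\log m$.*

So the stability that [10] proves for every $K$ extends to a reused support set only up to $\eta K=\Theta(\log m)$.

## 5 A One-Shot Regression Example

Let $m=1$, $\alpha=100$ and $r=q=1/\tilde m$. Let $x$ be $(1,0)$ or $(0.1,0.1)$ with equal probability. Then
$$2\Sigma=\begin{pmatrix}1.01&0.01\\0.01&0.01\end{pmatrix},\qquad 2\,\mathbb E[G]=\begin{pmatrix}\frac23+\frac1{101}&-\frac13\\-\frac13&\frac53\end{pmatrix}.$$
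For $u=(1,4)$ we get $2\Sigma u=(1.05,0.05)$ and $2\,\mathbb E[G]u=(\frac1{101}-\frac23,\frac{19}3)$. Hence $u^\top\Sigma\,\mathbb E[G]u<-0.093$. The last term of (2) contributes at most $r|u|^2/\beta=0.17q^2$, so
$$u^\top J_Du<-0.093(1-q)+0.17q^2<0\qquad\text{for every }\tilde m\ge2.$$
With one example per observed task, PACMAML coincides with PACOH and is stable. A second example makes it divergent.

## 6 Discussion

We determined the temperatures at which PACMAML has a distribution-free stability guarantee, with the exact leading constant for linear regression. The generalization bounds of [1] are not affected. Our results limit the first-order route to minimizing them.

These are worst-case results, and they do not imply that the experiments in [1] were unstable. Stability also does not remove the bias when tasks have different solutions. Theorem 4 does not cover rules that perturb the inner objective by a separately weighted query loss [14, 15], and it gives a further reason to consider them. The sharp constants in Theorems 2, 3 and 5 remain open.

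## A Proofs

For a random vector or scalar $Y$, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. All implied constants are universal.

We use one scaling fact throughout. Multiplying the inputs by $\sqrt c$ has the same effect on $J_D$, up to a positive factor, as multiplying all inverse temperatures (or $\sigma^2$, or $\eta$) by $c$. Hence divergence at one value of $\alpha$ implies divergence at all larger values with the same $r$, by shrinking the inputs. The same holds for $\sigma^2$ and $\eta$.

### A.1 Proof of Lemma 1

Let $|u|=1$ and $u^\top J_Du=-\kappa<0$. The matrix $O=2uu^\top-I$ is orthogonal. Give the two tasks the inputs $x$ and $Ox$, where $x\sim D$, and label both by $v^*$. Then $g(p)=J(p-v^*)$ with $J=\frac12(J_D+OJ_DO)$, and
$$u^\top J=\tfrac12u^\top J_D(I+O)=-\kappa u^\top.$$
Thus $\langle u,\mathbb Ep_i-v^*\rangle=\langle u,p_0-v^*\rangle\prod_{j<i}(1+\kappa\rho_j)$. This is unbounded unless $\langle u,p_0-v^*\rangle=0$.

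The transfer error is a nonnegative constant plus $\frac12(p-v^*)^\top H(p-v^*)$, where $H=\mathbb E[G\Sigma G]$ is averaged over both tasks. For FOMAML, read $G=(I-\eta A)^K$. Since $H$ commutes with $O$, the vector $u$ is an eigenvector of $H$.

Its eigenvalue is positive. Indeed $\Sigma u\ne0$, while $G$ is invertible and acts as the identity on $\ker\Sigma$, so $\Sigma Gu\ne0$. Jensen's inequality completes the proof. ∎

### A.2 Expansion of the Mean Update

Fix a task and a vector $u$. Define
$$\epsilon=\frac\alpha m,\qquad\Lambda=\alpha^{3/2}\left(\frac1m-\frac1{\tilde m}\right),\qquad\omega=1-r+r^2,$$
$$R=(I+\alpha\Sigma)^{-1},\qquad R_\beta=(I+\beta\Sigma)^{-1},\qquad\tau=x^\top Rx\in[0,1].$$
Note that $\Lambda/\sqrt\alpha\le\epsilon$. Put $\nu^2=\mathbb E\tau=\operatorname{tr}(\Sigma R)$, so that $\nu^2\le\min\{1,d/\alpha\}$.

Split $u=a+b$ with $b=Ru$ and $a=\alpha\Sigma b$, and define
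$$t^2=b^\top\Sigma b,\qquad N=u^\top\Sigma Ru=\frac{|a|^2}\alpha+t^2,$$
$$F=(1-r)N+r\,u^\top\Sigma R_\beta u,\qquad\Gamma=\frac1{\sqrt\alpha}\,\mathbb E\left[\langle x,a\rangle\langle x,b\rangle\left(\tau-\tfrac14\right)\right].$$
Then $F\le N$ and $|a|t/\sqrt\alpha\le N/2$. Also $N>0$ exactly when $\Sigma u\neq0$.

Let $X=xx^\top-\Sigma$ and $\Delta=A-\Sigma=\frac1m\sum_iX_i$. The matrices $X$, $G$ and $R$ have operator norm at most 1. Moreover $\Sigma R\preceq I/\alpha$ and $R\Sigma R\preceq R/\alpha$. Since $\mathbb EX^2\preceq\Sigma$, every fixed $w$ satisfies
$$m\|\Delta w\|^2=\|Xw\|^2\le w^\top\Sigma w.\tag{4}$$
The resolvent identity, applied once and then twice, gives
$$G-R=-\alpha G\Delta R,\qquad\mathbb E[G]=R+\alpha^2R\,\mathbb E[\Delta G\Delta]\,R.\tag{5}$$

**Lemma 2.** *If $\epsilon\le1$, then $\|(G-R)\Delta a\|\le5\nu|a|\sqrt{\epsilon/m}$.*

*Proof.* Let $h=\|R^{1/2}Xa\|$. A variance is at most a second moment, so $h^2\le\mathbb E[\langle x,a\rangle^2\tau]\le\nu^2|a|^2$. By (5),
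$$(G-R)\Delta a=-\frac\alpha{m^2}\,G\sum_{i,j}Y_{ij},\qquad Y_{ij}=X_iRX_ja.$$
We split the sum into three parts.

*Off-diagonal terms.* Two such terms are orthogonal in $L^2$ unless they have the same pair of indices. By (4) and $R\Sigma R\preceq R/\alpha$, each has $\|Y_{ij}\|^2\le h^2/\alpha$. Their contribution is at most
$$\frac\alpha{m^2}\left(\frac{2m^2h^2}\alpha\right)^{1/2}=\sqrt2\,h\sqrt{\epsilon/m}.$$

*Centered diagonal terms.* These are independent, and $\|Y_{ii}\|\le h$. They contribute at most $\epsilon h/\sqrt m$.

*Mean of the diagonal.* This contributes $\epsilon\|Gw\|$, where $w=\mathbb E[XRXa]$. By Cauchy–Schwarz and (4), $|\langle y,w\rangle|\le h|\Sigma^{1/2}y|$ for all $y$. Hence $|Rw|\le h/\sqrt\alpha$ and $|\Sigma^{1/2}Rw|\le h/\alpha$. Using (5) and (4),
$$\epsilon\|Gw\|\le\epsilon|Rw|+\epsilon\alpha\|\Delta Rw\|\le h\sqrt{\epsilon/m}+\epsilon h/\sqrt m.$$

Since $\epsilon\le\sqrt\epsilon$, the total is at most $(3+\sqrt2)h\sqrt{\epsilon/m}$. ∎

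**Lemma 3.** *If $\epsilon\le1$, then $|u^\top J_Du-F-\Lambda\Gamma|\le(2\epsilon+3\Lambda\nu\sqrt\epsilon)N$.*

*Proof.* By (5) and $AG=(I-G)/\alpha$,
$$u^\top\Sigma\,\mathbb E[G]u=N+\alpha\,\mathbb E\langle\Delta a,G\Delta b\rangle,\qquad u^\top\mathbb E[AG]u=N-\alpha\,\mathbb E\langle\Delta b,G\Delta b\rangle.$$
By (4), the second quantity is within $\epsilon t^2$ of $N$.

For $r>0$, apply the same identity to $B$ and $\beta$. The last term of (2) then contributes $r\,u^\top\Sigma R_\beta u$, up to an error of at most
$$\frac{r\beta}{\tilde m}\,u^\top R_\beta\Sigma R_\beta u\le\epsilon t^2.$$
Here we used $\beta\ge\alpha$. Therefore
$$\left|u^\top J_Du-F-(1-q)\alpha\,\mathbb E\langle\Delta a,G\Delta b\rangle\right|\le2\epsilon t^2.$$

By Lemma 2 and (4), replacing $G$ by $R$ in this expression costs at most
$$(1-q)\alpha\cdot5\nu|a|\sqrt{\epsilon/m}\cdot t/\sqrt m\le\tfrac52\Lambda\nu\sqrt\epsilon\,N.$$
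Finally, independence and $\Sigma b=a/\alpha$ give
$$m\,\mathbb E\langle\Delta a,R\Delta b\rangle=\mathbb E[\langle x,a\rangle\langle x,b\rangle\tau]-a^\top\Sigma R\Sigma b=\sqrt\alpha\,\Gamma+\tfrac1\alpha a^\top\left(\tfrac14I-\Sigma R\right)a.$$
Multiplying by $(1-q)\epsilon$ yields $\Lambda\Gamma$, with an error of at most $\epsilon|a|^2/\alpha$. Adding the three errors proves the lemma. ∎

The next lemma is the source of the sharp constant.

**Lemma 4.** *We have $F\ge\frac9{16}N$. If $\Lambda\le8\sqrt\omega$, then*
$$F+\Lambda\Gamma\ge\frac9{16}\left(1-\frac\Lambda{8\sqrt\omega}\right)N-\epsilon N.$$

*Proof.* Put $s^2=a^\top(I-R)a/\alpha$. The quadratic forms $t^2,s^2,N,F$ in $u$ are diagonal in an eigenbasis of $\Sigma$, and they vanish on $\ker\Sigma$. At an eigenvalue $\lambda>0$, with $\kappa=\alpha\lambda$, their coefficients are $\lambda/(1+\kappa)^2$ times
$$1,\qquad\frac{\kappa^2}{1+\kappa},\qquad1+\kappa,\qquad1+\omega\kappa-\frac{r(1-r)^2\kappa}{r+\kappa},$$
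respectively. We have $(1-r)^2\le\omega$ and $r/(r+\kappa)\le1/(1+\kappa)$. We also have $\omega\ge\frac34$ and $1+\kappa+\kappa^2\ge\frac34(1+\kappa)^2$. These give
$$F\ge t^2+\omega s^2\ge\tfrac9{16}N.\tag{6}$$

To bound $\Gamma$, write $a=(I-R)a+Ra$. Cauchy–Schwarz for the form $I-R$, together with $|x|\le1$, gives
$$\langle x,(I-R)a\rangle^2\le(1-\tau)\,\alpha s^2.$$
For $\tau\in[0,1]$ we have the identity
$$(1-\tau)\left(\tau-\tfrac14\right)^2=\tfrac1{16}-\tau\left(\tau-\tfrac34\right)^2\le\tfrac1{16}.\tag{7}$$
Also $\|\langle x,Ra\rangle\|\le|a|/\sqrt\alpha$ and $\|\langle x,b\rangle\|=t$. Hence
$$|\Gamma|\le\frac{st}4+\frac{|a|t}\alpha\le\frac{t^2+\omega s^2}{8\sqrt\omega}+\frac N{2\sqrt\alpha}.$$
Combine this with (6) and $\Lambda/\sqrt\alpha\le\epsilon$. ∎

### A.3 Proof of Theorem 1

We have $\Lambda=8\sqrt\omega\,(\alpha/\alpha_c)^{3/2}$, where $6<8\sqrt\omega\le8$. By the scaling fact, it suffices to treat $\Lambda\le9$. Since $\Lambda=\epsilon^{3/2}\theta$, we then have $\sqrt\epsilon=O(\theta^{-1/3})$, and $\epsilon\le1$ once $\theta_0\ge9$.

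**(i)** For $\Lambda\le8\sqrt\omega$, Lemmas 3 and 4 give
$$u^\top J_Du\ge\left[\tfrac9{16}\left(1-(\alpha/\alpha_c)^{3/2}\right)-O(\theta^{-1/3})\right]N.$$
The bracket is positive in the stated range if $C$ is large enough.

**(ii)** Let $6\le\Lambda\le9$, so that $\alpha^{-1/2}\le\epsilon$. We place $\tau$ at the two points of equality in (7).

Let $k=\lceil\alpha^2\rceil$, let $\zeta$ be uniform on $\{\pm e_3,\dots,\pm e_{k+2}\}$, and put $c=(1+\alpha^{-2})^{-1/2}$. Take
$$x=\begin{cases}c\,(e_1+e_2/\alpha)&\text{with probability }1/3,\\[2pt]c\left(\tfrac12e_1-e_2/\alpha+\tfrac{\sqrt3}2\zeta\right)&\text{with probability }2/3.\end{cases}$$
Then $|x|=1$ and
$$\Sigma=c^2\operatorname{diag}\left(\tfrac12,\ \alpha^{-2},\ \tfrac1{2k},\dots,\tfrac1{2k}\right).$$
So $R$ is diagonal, with $R_{11}=O(1/\alpha)$ and $R_{jj}=1-O(1/\alpha)$ for $j\ge2$.

Choose $u=\sqrt\alpha\,e_1+\sqrt\omega\,\alpha\,e_2$. Its first coordinate contributes at most $(1-r)+r\alpha/\beta=\omega$ to $F$, and its second contributes at most $\omega$. Thus $F\le2\omega$, and similarly $N\le2$.

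Up to errors $O(\alpha^{-1/2})$, the triple $(\langle x,a\rangle/\sqrt\alpha,\ \langle x,b\rangle,\ \tau)$ equals $(1,\sqrt\omega,0)$ in the first case and $(\frac12,-\sqrt\omega,\frac34)$ in the second. Therefore
$$\Gamma=-\frac{\sqrt\omega}{12}-\frac{\sqrt\omega}6+O(\alpha^{-1/2})=-\frac{\sqrt\omega}4+O(\epsilon).$$
Lemma 3 now gives
$$u^\top J_Du\le2\omega\left(1-(\alpha/\alpha_c)^{3/2}\right)+O(\theta^{-1/3}).$$
For large $C$, this is negative at $\alpha=(1+C\theta^{-1/3})\alpha_c$. Choose $\theta_0$ so that this value has $\Lambda\le9$. The scaling fact covers all larger $\alpha$. ∎

### A.4 Proof of Theorem 2

**Stability.** We have $\mathbb E\tau^2\le\nu^2$ and $\mathbb E\langle x,a\rangle\langle x,b\rangle=|a|^2/\alpha$. Hence $\sqrt\alpha|\Gamma|\le\nu|a|t+N/4$, and so $\Lambda|\Gamma|\le(\Lambda\nu+\epsilon)N$. For $\epsilon\le1$, Lemma 3 and (6) give
$$u^\top J_Du\ge\left(\tfrac9{16}-3\epsilon-4\Lambda\nu\right)N.$$
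If $\alpha\le\alpha_d/13$, then $\epsilon\le\frac1{13}$ and $\Lambda\nu\le\min\{\alpha^{3/2},\alpha\sqrt d\}/m\le\frac1{13}$. The coefficient is positive because $\frac7{13}<\frac9{16}$.

**Divergence in the plane.** Let $\alpha\ge2m$ and $f=e_1+e_2$. Let $x$ equal $e_1$ or $\sqrt{m/\alpha}\,f$ with probability $1/(2m)$ each, and $0$ otherwise. If these two inputs occur $n_1$ and $n_2$ times in $S'$, then
$$G^{-1}=I+\tfrac\alpha mn_1e_1e_1^\top+n_2ff^\top.$$
So $G_{12}\le0$ always, and $G_{12}=-\frac13$ when $(n_1,n_2)=(0,1)$. This event has probability $\frac12(1-1/m)^{m-1}\ge1/(2e)$. Thus $\mathbb EG_{12}\le-1/17$, while $\mathbb EG_{11}\le1$.

Take $u=(1/34,1)$. Since $2m\Sigma=e_1e_1^\top+\frac m\alpha ff^\top$,
$$u^\top\Sigma\,\mathbb E[G]u\le-\frac1{2\cdot34^2\,m}+\frac{|u|^2}\alpha.$$
The other two terms of (2) have operator norm at most $1/\alpha$ each, and $1-q\ge\frac12$. Hence $u^\top J_Du<0$ whenever $\alpha\ge C_1m$, for a universal $C_1$. This settles $d=2$.

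**Divergence for $d\ge3$.** Fix $\epsilon_0\in(0,1)$ with $\frac1{26}-6\sqrt{3\epsilon_0}\ge\frac1{30}$, and let $\alpha=1000\,\alpha_d$. If $\alpha>\epsilon_0m$, the planar task is divergent at $C_1\alpha/\epsilon_0$, and we are done. So assume $\epsilon\le\epsilon_0$.

Let $k=\min\{d-2,\lfloor\alpha\rfloor\}$ and $\pi=k/(2\alpha)\le\frac12$. Let $\xi$ be Bernoulli with mean $\pi$, and put $\bar\xi=(\xi-\pi)/\sqrt{\pi(1-\pi)}$. With an independent $\zeta$ uniform on $\{\pm e_3,\dots,\pm e_{k+2}\}$ and a small $\delta>0$, take
$$x=\tfrac12(e_1-\delta\bar\xi e_2+\xi\zeta),\qquad u=\sqrt\alpha\,e_1+\tfrac2\delta e_2.$$
Then $|x|\le1$, $\Sigma=\frac14\operatorname{diag}(1,\delta^2,\frac1{2\alpha},\dots,\frac1{2\alpha})$ and $F\le N\le2$. As $\delta\to0$,
$$\frac{\langle x,a\rangle}{\sqrt\alpha}\to\frac\alpha{2(4+\alpha)}\ge\frac14,\qquad\langle x,b\rangle\to\frac{2\sqrt\alpha}{4+\alpha}-\bar\xi,\qquad\tau\to\frac1{4+\alpha}+\frac29\xi.$$
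In the limit, $\nu^2=\mathbb E\tau\le\min\{\frac14,3\pi\}$. So the constant part of $\langle x,b\rangle$ makes a nonpositive contribution to $\Gamma$, and
$$\lim_{\delta\to0}\Gamma\le-\tfrac14\cdot\tfrac29\sqrt{\pi(1-\pi)}\le-\sqrt\pi/26.$$
By Lemma 3,
$$\limsup_{\delta\to0}u^\top J_Du\le2+4\epsilon-\Lambda\sqrt\pi\left(\tfrac1{26}-6\sqrt{3\epsilon}\right)\le6-\frac{\Lambda\sqrt\pi}{30}.$$
Since $k\ge\min\{d,\alpha\}/3$ and $1-q\ge\frac12$,
$$\Lambda\sqrt\pi\ge\frac{\min\{\alpha\sqrt d,\ \alpha^{3/2}\}}{2\sqrt6\,m}\ge200.$$
Thus $u^\top J_Du<0$ for small $\delta$. ∎

### A.5 Proof of Theorem 3

Translate so that $v^*=0$. Fix a task and write $L=L(\cdot,D)$. Let $v$ and $w$ be the modes of $Q^\alpha(S')$ and $Q^\beta(S)$, so that
$$p=v+\alpha\nabla\hat L(v,S')=w+\beta\nabla\hat L(w,S).$$
By exchangeability and $r=q$, the mean update on this task is
$$(1-q)\,\mathbb E\nabla L(v)+q\,\mathbb E\nabla\hat L(w,S).$$
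Convexity gives $\langle p,\nabla\hat L(w,S)\rangle\ge\langle w,\nabla\hat L(w,S)\rangle\ge0$.

For the first term, put $M=\mathbb E\langle v,\nabla L(v)\rangle$, which is at least $\mathbb E[L(v)-L(0)]$. The inequality $\langle y,y'\rangle\ge-\frac14|y-y'|^2$ gives
$$\mathbb E\langle p,\nabla L(v)\rangle\ge M-\frac\alpha4\|\nabla\hat L(v,S')-\nabla L(v)\|^2.\tag{8}$$

We bound the last norm by a second-moment stability argument in the style of [16]. Write $S'=(z_1,\dots,z_m)$ and $\epsilon=\alpha/m\le\frac18$. For $I\subset\{1,\dots,m\}$, let $v_I$ minimize
$$\tfrac12|y-p|^2+\epsilon\sum_{i\notin I}l(y,z_i)$$
over $y$. Put $h_k=\|\nabla l(v_I,z)\|$, where $|I|=k$ and $z$ is a fresh example. Co-coercivity of smooth convex functions and $\nabla l(0,z)=0$ give $h_0^2\le M$.

For $j\notin I$, strong convexity gives $|v_I-v_{I\cup\{j\}}|\le\epsilon|\nabla l(v_{I\cup\{j\}},z_j)|$. Hence
$$\|v_I-v_{I\cup\{j\}}\|\le\epsilon h_{k+1},\qquad h_{k+1}\le h_k+\epsilon h_{k+1}.$$
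In particular $h_1,h_2\le2h_0$.

The function $\phi_i(y)=\nabla l(y,z_i)-\nabla L(y)$ is 2-Lipschitz and has mean zero over $z_i$. Abbreviate $v_{\{i\}}$ and $v_{\{i,j\}}$ to $v_i$ and $v_{ij}$. For $i\ne j$,
$$\mathbb E\langle\phi_i(v_i),\phi_j(v_j)\rangle=\mathbb E\langle\phi_i(v_i)-\phi_i(v_{ij}),\ \phi_j(v_j)-\phi_j(v_{ij})\rangle\le4\epsilon^2h_2^2,$$
because each added term vanishes on averaging over $z_i$ or $z_j$. Also $\|\phi_i(v_i)\|\le h_1$. Therefore
$$\Big\|\frac1m\sum_i\phi_i(v)\Big\|\le2\epsilon h_1+\left(\frac{h_1^2}m+4\epsilon^2h_2^2\right)^{1/2}\le\left(8\epsilon+\frac2{\sqrt m}\right)h_0,$$
where the term with $h_2$ is absent if $m=1$.

The subtracted term in (8) is thus at most $(4\alpha^{3/2}/m+\sqrt\epsilon)^2M\le M/2$. Averaging over tasks proves the first claim. The second follows by integrating $\frac d{dt}|p_t|^2\le-(1-q)\mathcal E(p_t)$. ∎

### A.6 Proof of Theorem 4

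We sort the terms of (3) into three groups.

- A term with $\gamma_k=0$ has mean proportional to the gradient of the pretraining loss.
- If $\gamma_k>0$, an example in $V_k\cap U_k$ contributes a multiple of $\mathbb E\,\mathbb E_{Q^{\gamma_k}(U_k)}\nabla\hat L(v,U_k)$, by exchangeability. This is the gradient of $\mathbb E[-\gamma_k^{-1}\log Z_{\gamma_k}(U_k,P)]$, as in Eq. (12) of [1].
- If $\gamma_k>0$, an example in $V_k\setminus U_k$ is independent of the posterior.

After collecting equal sizes and temperatures, the third group contributes
$$\sum_{j\ge1,\ \gamma>0}\psi_{j,\gamma}\ \mathbb E_D\,\mathbb E_{U\sim D^j}\,\mathbb E_{Q^\gamma(U)}\nabla L(v,D).$$
If all $\psi_{j,\gamma}$ vanish, then (a) holds.

Suppose they do not. By scaling, it suffices to find a divergent task with $\sigma=1$ and inputs bounded by some constant. Let $A_j$ be the average of $xx^\top$ over $j$ examples. Then
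$$J_D=\Sigma\Psi_D+J'_D,\qquad\Psi_D=\psi_0I+\sum_{j,\gamma}\psi_{j,\gamma}\,\mathbb E(I+\gamma A_j)^{-1},$$
where $\psi_0$ is the total weight of the first group. The matrix $J'_D$ comes from the second group. It is bounded uniformly in $D$, because $0\preceq A_j(I+\gamma A_j)^{-1}\preceq I/\gamma$.

In the plane, let $D_0$ have $x=\sqrt h\,e_1$ with probability $\pi$ and $x=0$ otherwise. Then $\Psi=\Psi_{D_0}$ is diagonal, and $\Psi_{11}-\Psi_{22}$ is a polynomial in $\pi$. Let $j$ be the largest size with some $\psi_{j,\gamma}\ne0$. The coefficient of $\pi^j$ is
$$\sum_\gamma\psi_{j,\gamma}\sum_{i=0}^j(-1)^{j-i}\binom ji\frac1{1+\gamma hi/j}.$$
Take the largest $\gamma$ with $\psi_{j,\gamma}\ne0$. Exactly one nonzero summand has a pole at $h=-1/\gamma$, so this rational function of $h$ is not identically zero. We can therefore choose $h>0$ and $\pi\in(0,1)$ with $\Psi_{11}\ne\Psi_{22}$.

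Now $f=(1,1)$ and $\Psi f$ are linearly independent. Choose $u$ with $\langle u,f\rangle=1$ and $\langle u,\Psi f\rangle=-1$. Let $D_\delta$ output $f/\delta$ with probability $\delta$ and follow $D_0$ otherwise.

As $\delta\to0$, we have $\delta\Sigma\to ff^\top$. We also have $\Psi_{D_\delta}\to\Psi$, because the resolvents are bounded and a sample contains the new input with vanishing probability. Hence $\delta\,u^\top J_{D_\delta}u\to-1$. Any sufficiently small fixed $\delta$ proves (b). ∎

### A.7 Proof of Theorem 5

In this proof put $\alpha=\eta K$, $W=I-\eta A$ and $W_0=I-\eta\Sigma$.

**Stability.** Telescoping twice and using $\mathbb E\Delta=0$ gives
$$\mathbb EW^K=W_0^K+\eta^2\sum_{i+j+k=K-2}W_0^i\,\mathbb E[\Delta W^j\Delta]\,W_0^k.$$
There are $\binom K2$ summands. By (4) and Cauchy–Schwarz, each contributes at most $\eta^2u^\top\Sigma u/m$ in absolute value to $u^\top J_Du$. Since $1-\eta\ge4^{-\eta}$ for $\eta\le\frac12$,
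$$u^\top J_Du\ge\left(4^{-\alpha}-\frac{\alpha^2}{2m}\right)u^\top\Sigma u.$$
The coefficient is positive if $(4e)^\alpha\le m$, which holds for $\alpha\le0.4\log m$.

**Divergence.** By scaling, assume $\alpha=23\log m$, with $m$ large. Put $\delta^2=1/(2\alpha)$. Let $x=e_1$ with probability $\frac12$, and otherwise let $x=\frac12(e_1+e_2\pm\delta e_3)$ with a uniform sign. For $u=(2,-1,0)$ we have $\Sigma u=\frac18(9,1,0)$, so $|u||\Sigma u|\le3$.

Let $\pi$ be the fraction of $S'$ equal to $e_1$. Let $\chi$ be the sum of the signs divided by $m$, so that $|\chi|\le1$ and $\mathbb E\chi^2=1/(2m)$. Then
$$A=\pi e_1e_1^\top+\frac14\begin{pmatrix}1-\pi&1-\pi&\delta\chi\\1-\pi&1-\pi&\delta\chi\\\delta\chi&\delta\chi&\delta^2(1-\pi)\end{pmatrix}.$$

By Hoeffding's inequality, $\pi\in[\frac14,\frac34]$ except with probability at most $2e^{-m/8}$. On this event, the upper-left $2\times2$ block has determinant at least $3/64$ and trace at most 1. By interlacing, two eigenvalues of $A$ exceed $1/22$. Together they contribute at most $3e^{-\alpha/22}$ to $u^\top\Sigma W^Ku$.

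The smallest eigenvalue satisfies $\lambda\le A_{33}\le\delta^2$. Let $y$ be its unit eigenvector. Subtracting the second row of $Ay=\lambda y$ from the first gives $(\pi-\lambda)y_1=-\lambda y_2$, so $|y_1|\le8\delta^2|y_2|$. The second row then gives $\delta|\chi y_3|\le2|y_2|$. Since $|y|=1$, it follows that $\delta^2\chi^2\le6y_2^2$.

For small $\delta$ we therefore have
$$\langle\Sigma u,y\rangle\langle u,y\rangle=\tfrac18(9y_1+y_2)(2y_1-y_2)\le-\frac{y_2^2}{16}\le-\frac{\delta^2\chi^2}{96}.$$
Also $(1-\eta\lambda)^K\ge1-\alpha\delta^2=\frac12$. Taking expectations,
$$u^\top J_Du\le-\frac1{768\,\alpha m}+3m^{-23/22}+O(e^{-m/8}).$$
Since $\alpha=23\log m$, this is negative for all sufficiently large $m$. ∎
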